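\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{Testing for Transitivity against Unrestricted Unobserved Heterogeneity in One Dense Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditionally independent dyad (CID) models attribute all dependence among links to the characteristics of agents. This paper shows that a single dense network can refute the entire class, with no restriction on the unobserved characteristics, even when links are strategic complements. I construct a test from residual two-star counts that has finite-sample level under every CID model. The alternatives are logit formation games with smooth payoffs, bounded covariates and fixed effects, and externalities that satisfy a contraction condition. If the fixed effects are continuously distributed given the covariates, the test detects any nonzero transitivity coefficient with probability tending to one, whichever pairwise stable network is selected. In general, power comes from the negative eigenvalues of an explicit operator indexed by the agent's type. This criterion is exact when the fixed effects take finitely many values and the network is drawn from the Gibbs distribution of the game: a locally uniformly consistent test exists if and only if the operator has a negative eigenvalue for some type.
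\end{abstract}

\section{Introduction}

Two agents with many friends in common are often friends themselves. They may value common friends, or they may share traits that the researcher does not see. The first explanation involves an externality, so that changing one link changes the incentives to form others. The second is a conditionally independent dyad (CID) model, in which it does not.

Ding (2026) tests parametric CID models using subgraph probabilities conditional on covariates, and maintains that the network follows some CID model. There are good reasons to suspect that this last hypothesis cannot be tested. The unobserved traits may have any dimension and enter in any way. Moreover, dense strategic models have the same first-order limits as CID models (Chatterjee and Diaconis, 2013; Mele, 2017). Tests for strategic interaction, such as that of Pelican and Graham (2022), accordingly specify the heterogeneity under the null. A rejection can then always be blamed on an omitted trait.

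This paper shows that the maintained hypothesis is testable, and that it is rejected under a standard model of transitivity. Add a taste for common friends to the model of Graham (2017):
\begin{equation}\label{eq:lead}
D_{ij}=\one\Bigl\{\varepsilon_{ij}\le u(X_i,X_j)+A_i+A_j+\frac{\gamma}{N}\sum_kD_{ik}D_{jk}\Bigr\}.
\end{equation}
Here $u$ is smooth, the shocks $\varepsilon_{ij}$ are logistic, and the covariates $X_i$ and unobserved fixed effects $A_i$ are bounded. I construct a test whose level is at most $\alpha$ for every $N$ and every CID model. Its power against \eqref{eq:lead} tends to one whenever $0<|\gamma|<2$ and $A_i$ is continuously distributed given $X_i$. This holds for every equilibrium selection rule, and the test does not use $u$, $\gamma$, or the distribution of the fixed effects. Thus no amount of latent homophily can reproduce \eqref{eq:lead}.

The reason is a conditional moment inequality. In a CID model, the links $ij$ and $ik$ are correlated only through the traits of $i$. Their covariance is therefore a positive semidefinite kernel in the characteristics of $j$ and $k$. Under \eqref{eq:lead}, to first order in $\gamma$, this covariance is proportional to $\gamma/N$ times the probability that $j$ and $k$ are linked. For $\gamma>0$ it is positive pair by pair, but it need not be positive semidefinite. With continuous degree heterogeneity it never is. Heterogeneity among agents is thus what makes the externality visible.

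The general results allow payoffs from indirect friends as well, and are stated in terms of an interaction operator $J_\xi$ for each type $\xi$. Under a contraction condition, the test is consistent if some $J_\xi$ has two negative eigenvalues. One suffices if the fixed effects take finitely many values. I also prove a converse for the Gibbs distribution of the game. If every $J_\xi$ is positive semidefinite, no test of the CID hypothesis is consistent uniformly over $N^{-1/2}$ perturbations of the direct utility. The two results give a necessary and sufficient condition when the fixed effects take finitely many values, with discrete or continuous covariates.

There are three technical difficulties. The covariances that carry the signal have order $1/N$, and must be separated from those of order one caused by the fixed effects. The game may have many equilibria, so the expansion of link frequencies must hold for all of them at once. Finally, the converse needs a CID model whose law on $\binom N2$ links lies within bounded relative entropy of the strategic model.

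\paragraph{Related literature.}
I have not found a test in the literature that controls size over all CID models and is consistent, from one network, against a positive taste for transitivity. The paper draws on three lines of work.

The first is specification testing in networks. Ding (2026) and Hounyo, Lin, and Song (2026) test parametric restrictions within dyadic models. Dzemski (2019) and Pelican and Graham (2022) test models with additive fixed effects against excess transitivity or strategic interaction. Pelican and Graham are closest to this paper: their test is exact and leaves equilibrium selection free, but its null is a dyadic logit. Gao, Li, and Xu (2026) and Gao and Li (2026) study identification and inference within parametric strategic models. Bresler and Nagaraj (2018) distinguish a two-star model from the Erd\H os--R\'enyi model with one sample.

The second approximates exponential random graphs by graphs with independent links (Bhamidi, Bresler, and Sly, 2011; Chatterjee and Diaconis, 2013; Eldan and Gross, 2018; Winstein, 2026). Those approximations concern finitely many links, cut distance, or transport distance. They do not decide whether a test can separate the model from all CID models.

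The third concerns positivity. That negative correlation obstructs a mixture representation is classical (Diaconis and Freedman, 1980), and the two-star inequality is a case of the reflection positivity of Lov\'asz and Szegedy (2006). Graham (2008) uses variances to detect social interactions. My statistic has the form of that of Chen and Qin (2010), read in its lower tail. The converse combines two known devices: Gaussian auxiliary fields for two-stars (Park and Newman, 2004), and the excess triangles of high-dimensional geometric graphs (Bubeck, Ding, Eldan, and R\'acz, 2016).

\paragraph{Outline.}
Section~\ref{sec:model} sets out the null and the alternatives. Section~\ref{sec:moments} gives the moment inequality and studies the interaction operator. Section~\ref{sec:test} defines the test and bounds its size. Section~\ref{sec:power} proves consistency, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conclusion} discusses what remains open.

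\section{Model}\label{sec:model}

The researcher observes a symmetric adjacency matrix $D$ on $N$ agents, with zero diagonal, and covariates $X_i\in\mathbb R^{d_X}$. The case $d_X=0$ is allowed. Throughout, $\Lambda$ is the logistic distribution function and $C$ is a constant that does not depend on $N$.

\subsection{The null hypothesis}

In a CID model, the pairs $(X_i,U_i)$ are i.i.d. Given all of them, the links are independent with probabilities $h(X_i,X_j,U_i,U_j)$. The graphon $h$ is any symmetric measurable function with values in $[0,1]$. The latent variable $U_i$ takes values in any standard Borel space and may depend on $X_i$. By a measurable change of variables, this is the same class as in Ding (2026), except that covariates may be discrete. I test
\[
H_0:\quad (X,D)\text{ is generated by some CID model.}
\]
A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every such model. In particular, $h$ may vary with $N$, and the network may be sparse under the null.

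\subsection{Strategic alternatives}

Agent $i$ has type $\xi_i=(X_i,A_i)\in\mathbb R^q$, where $q=d_X+1$ and $A_i$ is unobserved. In a network $d$, the systematic joint surplus from the link $ij$ is
\begin{equation}\label{eq:surplus}
\Delta_{ij}(d)=u_0(\xi_i,\xi_j)+v_N(\xi_i,\xi_j)
+\frac1N\sum_{k\ne i,j}\bigl\{b(X_i;X_j,X_k)d_{ik}+b(X_j;X_i,X_k)d_{jk}+\gamma d_{ik}d_{jk}\bigr\},
\end{equation}
where $u_0(\xi_i,\xi_j)=u(X_i,X_j)+A_i+A_j$. The function $b$ values indirect friends and the constant $\gamma$ values common friends; see Mele (2017) and Sheng (2020) for payoffs of this kind. The term $v_N$ is a vanishing perturbation, and the main case is $v_N=0$. I also write $b$ as a function of types.

\begin{assumption}[Types and payoffs]\label{ass:types}
The types are i.i.d.\ with law $\nu$. Its support $\mathcal T$ lies in the interior of a compact box $\mathcal K\subset\mathbb R^q$. The functions $u$ and $b$ are infinitely differentiable, $u$ and $v_N$ are symmetric, $b$ is symmetric in its last two arguments, and $\|v_N\|_{C^{2q}(\mathcal K^2)}\to0$.
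\end{assumption}

\begin{assumption}[Contraction]\label{ass:contraction}
Some interval of length $\kappa<2$ contains zero and all values of $b$ and $b+\gamma$.
\end{assumption}

For model \eqref{eq:lead}, Assumption~\ref{ass:contraction} says that $|\gamma|<2$. The surplus \eqref{eq:surplus} is the increment, in the coordinate $d_{ij}$, of the potential
\[
H(d)=\sum_{i<j}(u_0+v_N)(\xi_i,\xi_j)d_{ij}+\frac1N\sum_i\sum_{j<k}b(\xi_i;\xi_j,\xi_k)d_{ij}d_{ik}+\frac\gamma N\sum_{i<j<k}d_{ij}d_{ik}d_{jk}.
\]

\begin{definition}[Solution concepts]\leavevmode
\begin{enumerate}
\item[(S)] The network is pairwise stable with transfers: $D_{ij}=\one\{\varepsilon_{ij}\le\Delta_{ij}(D)\}$ for all $i<j$. The shocks are i.i.d.\ logistic and independent of the types. The choice among solutions may depend in any way on types, shocks, and further randomness.
\item[(G)] The network has the Gibbs distribution: $\Pr(D=d\mid\xi_1,\dots,\xi_N)\propto\exp H(d)$.
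\end{enumerate}
\end{definition}

A stable network exists almost surely: take a maximizer of $H(d)-\sum_{i<j}\varepsilon_{ij}d_{ij}$. The Gibbs distribution is the stationary law when pairs revise their links one at a time with fresh shocks, as in Mele (2017).

Link probabilities are described by a fixed point. For a probability measure $\mu$ on $\mathcal K$, put
\[
\Psi_\mu g(\xi,y)=\int\bigl\{b(\xi;y,z)g(\xi,z)+b(y;\xi,z)g(y,z)+\gamma g(\xi,z)g(y,z)\bigr\}\,d\mu(z).
\]

\begin{lemma}\label{lem:fixed}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold, and let $v$ be symmetric with $\|v\|_{C^{2q}}\le1$. The equation $g=\Lambda(u_0+v+\Psi_\mu g)$ has a unique symmetric continuous solution $e_{\mu,v}$ on $\mathcal K^2$. Uniformly in $(\mu,v)$, it is bounded away from zero and one and bounded in $C^{2q}$. The function $e:=e_{\nu,0}$ is infinitely differentiable, and
\[
\|e_{\mu,v}-e\|_\infty\le C\bigl(\|v\|_\infty+\|\Psi_\mu e-\Psi_\nu e\|_\infty\bigr).
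\]
\end{lemma}

\begin{proof}
We have $\Lambda'\le1/4$ and $|b+\gamma t|\le\kappa$ for $t\in[0,1]$. Hence the right side is a contraction of modulus $\kappa/2$ on $[0,1]$-valued kernels. This gives existence, uniqueness, and the displayed bound. The argument of $\Lambda$ is bounded.

The row $e_{\mu,v}(\xi,\cdot)$ solves the following equation for $g\in C(\mathcal K)$:
\begin{equation}\label{eq:row}
g(y)=\Lambda\Bigl((u_0+v)(\xi,y)+\int\bigl[\{b(\xi;y,z)+\gamma e_{\mu,v}(y,z)\}g(z)+b(y;\xi,z)e_{\mu,v}(y,z)\bigr]d\mu(z)\Bigr).
\end{equation}
Holding $e_{\mu,v}$ fixed, the right side is $C^{2q}$ in $(\xi,g)$, and its derivative in $g$ has norm at most $\kappa/4$. By the implicit function theorem, $\xi\mapsto e_{\mu,v}(\xi,\cdot)$ is $C^{2q}$ with uniform bounds, and is $C^\infty$ if $v=0$. Substitution in the fixed-point equation gives joint smoothness.
\end{proof}

\section{Conditional moment inequalities using two-star counts}\label{sec:moments}

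In a CID model, let $\bar h(x,U_1,y)=E[D_{12}\mid X_1=x,U_1,X_2=y]$. Then
\[
\operatorname{Cov}(D_{12},D_{13}\mid X_1=x,X_2=y,X_3=z)
=\operatorname{Cov}\bigl(\bar h(x,U_1,y),\bar h(x,U_1,z)\mid X_1=x\bigr).
\]
For each $x$, this centered two-star probability is a positive semidefinite kernel in $(y,z)$. The corresponding object in the game is built from the following operator.

\begin{definition}[Interaction operator]
For a type $\xi$, let $J_\xi$ be the integral operator on $L^2(\nu)$ with kernel
\[
J_\xi(y,z)=b(\xi;y,z)+\gamma e(y,z).
\]
\end{definition}

Let $\Sigma_\xi$ be multiplication by $e(\xi,\cdot)\{1-e(\xi,\cdot)\}$. The operator $\widetilde J_\xi=\Sigma_\xi^{1/2}J_\xi\Sigma_\xi^{1/2}$ has norm at most $\kappa/4<1/2$. Define
\begin{equation}\label{eq:omega}
\Omega_\xi=\Sigma_\xi^{1/2}(I-\widetilde J_\xi)^{-s}\Sigma_\xi^{1/2},
\qquad s=2\text{ under (S)},\quad s=1\text{ under (G)}.
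\end{equation}
Section~\ref{sec:power} shows that $\Omega_\xi$ is the asymptotic covariance of the links of a type-$\xi$ agent. Its two-star part is $\Omega_\xi-\Sigma_\xi$. Since $(1-\lambda)^{-s}-1$ has the sign of $\lambda$ for $|\lambda|<1$, this part has as many negative eigenvalues as $J_\xi$, counted with multiplicity.

The next result shows that degree heterogeneity produces negative eigenvalues for either sign of $\gamma$.

\begin{prop}\label{prop:spectrum}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold, $\gamma\ne0$, and one of the following is true.
\begin{enumerate}[label=(\roman*)]
\item For some $x$, the set $\mathcal A=\{a:(x,a)\in\mathcal T\}$ is infinite.
\item $b=0$, $u(x,y)=\beta_0+(x+y)'\beta$, and $X_i'\beta+A_i$ has infinite support.
\end{enumerate}
Then every $J_\xi$ has infinitely many negative eigenvalues.
\end{prop}

Condition (i) holds if $A_i$ is continuously distributed given $X_i$, however small its variance. Condition (ii) covers the logit example of Ding (2026), with continuous covariates and $\beta\ne0$, once transitivity is added.

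\begin{proof}
Under (ii), uniqueness implies that $e$ depends on each type only through $x'\beta+a$. It is then the kernel of a model without covariates that satisfies (i). So assume (i). The idea is to extend $e$ to hypothetical agents with extreme fixed effects, and then return to the support by analytic continuation.

For every $a\in\mathbb R$, equation \eqref{eq:row} with $\xi=(x,a)$, $\mu=\nu$, and $v=0$ has a unique solution $g_a$. It is real analytic in $a$ by the analytic implicit function theorem. Hence
\[
k(a,a')=\Lambda\Bigl(u(x,x)+a+a'+\int\bigl\{b(x;x,\cdot)(g_a+g_{a'})+\gamma g_ag_{a'}\bigr\}\,d\nu\Bigr)
\]
is real analytic on $\mathbb R^2$ and equals $e((x,a),(x,a'))$ on $\mathcal A^2$.

Fix $m$ and put $a_l=L(l-m-1/4)$ for $l=1,\dots,2m$. The integral above is bounded. Therefore, as $L\to\infty$, the matrix $[k(a_l,a_{l'})]$ converges to $[\one\{l+l'\ge2m+1\}]$. The limit is nonsingular and has a zero $m\times m$ principal block, so it has $m$ eigenvalues of each sign. Fix $L$ so large that $[\gamma k(a_l,a_{l'})]$ has $m$ negative eigenvalues.

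Take a compact interval containing $\mathcal A$ and the $a_l$. Enclose it in an open rectangle $O\subset\mathbb C$, symmetric about the real axis, such that $k$ is bounded and holomorphic on $O^2$. Consider the real Hilbert space of square-integrable holomorphic functions on $O$ that are real on the real axis. Point evaluations $\delta_a$ are continuous on it. Since $k\in L^2(O^2)$, the rule $(\delta_a,\delta_{a'})\mapsto\gamma k(a,a')$ extends to a bounded bilinear form on the dual space. A holomorphic function that vanishes on $\mathcal A$ is zero, so the span of $\{\delta_a:a\in\mathcal A\}$ is dense in the dual.

Negative definiteness on an $m$-dimensional subspace survives small changes of a basis. Hence $\gamma e$ is negative definite on an $m$-dimensional space of finitely supported signed measures on $\{x\}\times\mathcal A$. On this set $b(\xi;\cdot,\cdot)$ is constant. Thus $J_\xi$ is negative definite on the measures in that space with total mass zero, which form a subspace of dimension at least $m-1$. Replacing each point mass by the normalized indicator of a small ball gives such a subspace in $L^2(\nu)$. Finally, $m$ is arbitrary.
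\end{proof}

\section{Model specification test}\label{sec:test}

\subsection{Test statistic}

Let $n=\lfloor N/2\rfloor\ge2$. Let $\mathcal I$ and $\mathcal L$ be the odd and the even agents among the first $2n$. They supply the centers and the leaves of the two-stars, respectively. As a proxy for the type of agent $i$, use
\[
\hat t_i=\Bigl(X_i,\ \frac1n\sum_{k\in\mathcal I}D_{ik}\Bigr)\in\mathbb R^q.
\]

Fix a kernel weight $w:\mathbb R^q\to[0,1]$ and an instrument $f:\mathbb R^q\to[-1,1]$. Let $\mathbf W=\operatorname{diag}(w(\hat t_i))_{i\in\mathcal I}$. Let $\Pi$ be the orthogonal projection onto the vectors $(w(\hat t_i)\pi(\hat t_i))_{i\in\mathcal I}$, where $\pi$ ranges over polynomials of degree at most $\lceil N^{1/(3q)}\rceil$. Its rank is $O(N^{1/3})$. For $j\in\mathcal L$, define
\[
V_j=f(\hat t_j)\,(I-\Pi)\,\mathbf W\,(D_{ij})_{i\in\mathcal I}.
\]
This is the instrument times the residual from a weighted polynomial regression of $j$'s links on the proxies of the centers. The residual two-star count and its scale are
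\[
T_N(w,f)=\sum_{j\ne k\in\mathcal L}V_j'V_k,
\qquad
\Gamma_N(w,f)=\sum_{j\ne k\in\mathcal L}(V_j'V_k)^2 .
\]

Let $w$ range over the functions $(1-|t-t_0|/\varrho)_+$ with rational $t_0$ and $\varrho>0$. Let $f$ range over polynomials with rational coefficients, truncated to $[-1,1]$. Enumerate the pairs as $(w_l,f_l)_{l\ge1}$ and put $\alpha_l=\alpha/\{l(l+1)\}$. The test rejects $H_0$ if
\begin{equation}\label{eq:test}
T_N(w_l,f_l)<-16\,\alpha_l^{-3/2}\bigl\{\Gamma_N(w_l,f_l)+n^3\bigr\}^{1/2}\quad\text{for some }l.
\end{equation}
Since $T_N\ge-\sum_j\|V_j\|^2\ge-n^2$, only finitely many pairs need to be examined.

\subsection{Size}

\begin{theorem}[Finite-sample level]\label{thm:size}
For every $N\ge4$, every $\alpha\in(0,1)$, and every CID model, the test \eqref{eq:test} rejects with probability at most $\alpha$.
\end{theorem}

\begin{proof}
Fix $l$. Condition on $(X_i,U_i)_{i\in\mathcal I}$ and on the links within $\mathcal I$. This fixes $\mathbf W$ and $\Pi$. Each $V_j$ is then the same function of $(X_j,(D_{ij})_{i\in\mathcal I})$, so the $V_j$ are i.i.d., with $\|V_j\|^2\le n$.

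Let $V,\widetilde V$ be two of them. Put $\mu=EV$ and $g=E(V'\widetilde V)^2=\|E[VV']\|_F^2$, and write
\[
m=ET_N=n(n-1)\|\mu\|^2\ge0,\qquad \varsigma^2=E\Gamma_N=n(n-1)g.
\]
If $\varsigma=0$, then $T_N=0$ almost surely. Otherwise, since $\operatorname{Var}(\mu'V)\le\|\mu\|^2\sqrt g$, the variance formula for U-statistics gives
\[
\operatorname{Var}T_N\le4n(n-1)(n-2)\|\mu\|^2\sqrt g+2n(n-1)g\le4m\varsigma+2\varsigma^2.
\]
For $z=4/\alpha_l$, Chebyshev's inequality yields
\[
\Pr(T_N<-z\varsigma)\le\frac{4m\varsigma+2\varsigma^2}{(m+z\varsigma)^2}\le\frac1z+\frac2{z^2}\le\frac{\alpha_l}2 .
\]
Next, $E(V'\widetilde V)^4\le n^2g$ gives $\operatorname{Var}\Gamma_N\le2n^3\varsigma^2$, and so $\Pr(\Gamma_N<\varsigma^2/2)\le8n^3/\varsigma^2$. Whether or not $\varsigma^2$ exceeds $16n^3/\alpha_l$, it follows that $\varsigma^2\le16(\Gamma_N+n^3)/\alpha_l$ with probability at least $1-\alpha_l/2$. Thus pair $l$ rejects with probability at most $\alpha_l$, and $\sum_l\alpha_l=\alpha$.
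\end{proof}

\section{Asymptotics of the test statistic}\label{sec:power}

This section is conditional on the types. Let $\nu_N$ be their empirical distribution, and put
\[
e_N=e_{\nu_N,v_N},\quad e_{ij}=e_N(\xi_i,\xi_j),\quad\theta_{ij}=\Lambda^{-1}(e_{ij}),\quad\sigma_{ij}^2=e_{ij}(1-e_{ij}).
\]
Let $Z_{ij}=D_{ij}-e_{ij}$ for $i\ne j$, and $Z_{ii}=0$. Define matrices indexed by the agents other than $i$:
\[
J_i=\bigl[\{b(\xi_i;\xi_j,\xi_k)+\gamma e_{jk}\}/N\bigr]_{jk},\qquad\Sigma_i=\operatorname{diag}(\sigma_{ij}^2)_j.
\]
Define $\Omega_i$ from them as in \eqref{eq:omega}. The absolute row sums of $J_i\Sigma_i$ are below $1/2$. For any network $d$, with $z=d-(e_{ij})$ and rows $z_i=(z_{ij})_{j\ne i}$,
\begin{equation}\label{eq:expand}
\Delta_{ij}(d)=\theta_{ij}+(J_iz_i)_j+(J_jz_j)_i+\frac\gamma N\sum_{k\ne i,j}z_{ik}z_{jk}+O(1/N).
\end{equation}
For $f\in\mathbb R^N$, write $S_i(f)=N^{-1/2}\sum_jf_jZ_{ij}$. Coordinate $i$ of $f$ is dropped in products with the matrices above. A generic dyad is denoted by $r$.

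\subsection{Fluctuations of an agent's links}

I first record three facts about the Gibbs distribution $P$. Write $p_r=\Lambda(\Delta_r(D))$ for the probability of link $r$ given all other links, and $\partial_rg$ for the increment of a function $g$ in coordinate $r$. Part (i) is a form of the entropy inequality of Marton (2019). I include a short proof based on the coupling of Dobrushin (1970).

\begin{lemma}\label{lem:gibbs}
Under Assumption~\ref{ass:contraction}, the following hold with $C$ depending only on $\kappa$ and a bound on $|\Delta_r|$.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is a law on networks with full support and conditional link probabilities $p_r^Q$, then $\mathrm{KL}(Q\|P)\le C\sum_rE_Q(p_r^Q-p_r)^2$.
\item $\operatorname{Var}_P(g)\le C\sum_rE_P(\partial_rg)^2$ for every $g$.
\item $|\operatorname{Cov}_P(D_r,D_{r'})|\le C/N$ for $r\ne r'$.
\end{enumerate}
\end{lemma}

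\begin{proof}
Let $M_{rr'}=\kappa/(4N)$ if $r$ and $r'$ share exactly one agent, and zero otherwise. Then $|\partial_{r'}p_r|\le M_{rr'}$, and the row sums of the symmetric matrix $M$ are at most $\kappa/2$. Hence $B=\sum_{l\ge0}M^l$ has bounded operator norm and off-diagonal entries $O(1/N)$.

Run the Gibbs samplers of $P$ and $Q$ with the same random dyads and uniform variables, and take a stationary law of the pair. Its disagreement probabilities satisfy $x_r\le E_Q|p_r^Q-p_r|+\sum_{r'}M_{rr'}x_{r'}$. Therefore
\begin{equation}\label{eq:compare}
|E_QD_r-E_PD_r|\le\sum_{r'}B_{rr'}E_Q|p_{r'}^Q-p_{r'}|.
\end{equation}
The same argument applies after conditioning both laws on a set of links.

Order the dyads. By the conditional form of \eqref{eq:compare},
\[
\bigl\|E_Q[D_r\mid D_{<r}]-E_P[D_r\mid D_{<r}]\bigr\|_{L^2(Q)}\le\sum_{r'}B_{rr'}\|p^Q_{r'}-p_{r'}\|_{L^2(Q)}.
\]
Conditional probabilities under $P$ are bounded away from zero and one. By the chain rule, $\mathrm{KL}(Q\|P)$ is thus at most $C$ times the sum of the squared left sides, which gives (i).

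For (ii), apply (i) to $dQ=\{1+\epsilon(g-E_Pg)\}\,dP$ and compare terms of order $\epsilon^2$. For (iii), apply \eqref{eq:compare} to $dQ=\{1+(D_{r'}-E_PD_{r'})/2\}\,dP$, whose conditional probabilities differ from those of $P$ only at $r'$.
\end{proof}

Write $\|Z\|_{(4)}=\{\operatorname{tr}(Z'Z)^2\}^{1/4}$. This norm dominates the operator norm and is dominated by the Frobenius norm.

\begin{prop}\label{prop:fluct}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold, and $D$ follows (S) or (G). For nonrandom $f,c\in\mathbb R^N$ with uniformly bounded entries,
\begin{enumerate}[label=(\alph*)]
\item $\|Z\|_{(4)}=O_p(N^{4/5})$;
\item $\max_i|S_i(f)|=o_p(\sqrt N)$;
\item $N^{-1}\sum_ic_i\{S_i(f)^2-N^{-1}f'\Omega_if\}=o_p(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Steps 1--3 treat (S). They construct one explicit network and show that every stable network is close to it. Step 4 treats (G).

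Write $Y=O_\prec(a_N)$ if, for all $\epsilon,K>0$, $\Pr(|Y|>N^\epsilon a_N)\le N^{-K}$ for large $N$, uniformly in the indices. Such bounds survive polynomially many unions. Let $D^0_r=\one\{\varepsilon_r\le\theta_r\}$ and $\eta_r=D^0_r-e_r$. By hypercontractivity, every $L^p$ norm of a multilinear polynomial of degree at most three in $\eta$ is at most $C_p$ times its $L^2$ norm (O'Donnell, 2014, Chapter~10). Such a polynomial is therefore $O_\prec$ of the Euclidean norm of its coefficients.

\step{Step 1: A uniform linearization.}

Define
\[
\phi_i=(I-J_i\Sigma_i)^{-1}J_i\eta_i,\qquad
\tau_{ij}=\frac\gamma N\sum_{k\ne i,j}\eta_{ik}\eta_{jk},\qquad
\delta_{ij}=\phi_{ij}+\phi_{ji}+\tau_{ij}.
\]
Each $\delta_{ij}$ is a sum of $O(N)$ monomials with coefficients $O(1/N)$, so $\delta_{ij}=O_\prec(N^{-1/2})$.

Fix $i$, a number $t$ in a bounded interval, and bounded weights $\lambda_k$ that depend only on shocks of dyads not containing $i$. I claim that
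\begin{multline}\label{eq:lin}
\sum_{k\ne i}\lambda_k\bigl[\one\{\varepsilon_{ik}\le\theta_{ik}+\delta_{ik}+t\}-D^0_{ik}-\Lambda(\theta_{ik}+\delta_{ik}+t)+e_{ik}\bigr]\\
=O_\prec\bigl(N^{3/8}+N^{5/8}|t|^{1/2}\bigr).
\end{multline}
It suffices to treat nonnegative weights. Split the indices $k$ into $O(N^{1/4})$ blocks of size at most $N^{3/4}$. For a given block, let $\delta^*_{ik}$ be $\delta_{ik}$ with $\eta_{il}$ set to zero for every $l$ in the block. Then $\delta_{ik}-\delta^*_{ik}=O_\prec(N^{-5/8})$.

By monotonicity, the sum is bounded above and below by the sums with $\delta^*_{ik}\pm N^{\epsilon-5/8}$ in place of $\delta_{ik}$, up to a total error $O(N^{\epsilon+3/8})$. Given the shocks outside the block, the modified summands in the block are independent, centered, and bounded. Their variances are $O_\prec(N^{-1/2}+|t|)$ if $\epsilon<1/8$. By Bernstein's inequality, each block contributes $O_\prec(N^{3/8}(N^{-1/2}+|t|)^{1/2})$. Summing over blocks proves \eqref{eq:lin}.

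\step{Step 2: An approximately stable network.}

Let $\widetilde D_r=\one\{\varepsilon_r\le\theta_r+\delta_r\}$ and $y=\widetilde D-D^0$. By \eqref{eq:lin} with $t=0$ and a Taylor expansion,
\[
\sum_k\lambda_ky_{ik}=\sum_k\lambda_k\sigma_{ik}^2(\phi_{ik}+\phi_{ki}+\tau_{ik})+O_\prec(N^{3/8}).
\]
For nonrandom weights, the terms in $\phi_{ki}$ and $\tau_{ik}$ form a multilinear polynomial with $O(N^2)$ coefficients of size $O(1/N)$. They are $O_\prec(1)$, and so
\begin{equation}\label{eq:response}
\lambda'y_i=\lambda'\Sigma_i\phi_i+O_\prec(N^{3/8}).
\end{equation}

Now take $\lambda_k=\eta_{jk}$ for $k\ne i,j$, and $\lambda_j=0$. The sum on the right consists of the monomials $\eta_{jk}\eta_{il}$, $\eta_{jk}\eta_{kl}$, and $\eta_{jk}\eta_{il}\eta_{kl}$, with coefficients $O(1/N)$. The $O(N)$ terms with $l\in\{i,j,k\}$ contribute $O(1)$. The rest are distinct multilinear monomials and contribute $O_\prec(1)$. Hence $\sum_k\eta_{jk}y_{ik}=O_\prec(N^{3/8})$.

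Also, $y_r\ne0$ requires $|\varepsilon_r-\theta_r|\le|\delta_r|$. Binomial tail bounds then give $\sum_k|y_{ik}|=O_\prec(\sqrt N)$ and $\sum_k|y_{ik}y_{jk}|=O_\prec(1)$.

Insert these bounds in \eqref{eq:expand} with $z=\eta+y$, and use $J_i(\eta_i+\Sigma_i\phi_i)=\phi_i$. This gives
\begin{equation}\label{eq:approx}
\Delta_r(\widetilde D)=\theta_r+\delta_r+O_\prec(N^{-5/8}).
\end{equation}

\step{Step 3: All stable networks are close to $\widetilde D$.}

For a stable $D$, let $x=\max_r|\Delta_r(D)-\theta_r-\delta_r|$, which is bounded by a constant. Let $n_i^+$ and $n_i^-$ count the entries of row $i$ of $D-\widetilde D$ equal to $1$ and $-1$. Such an entry requires $\varepsilon_{ik}-\theta_{ik}-\delta_{ik}$ to lie in $(0,x]$ or $(-x,0]$, respectively.

Apply \eqref{eq:lin} with unit weights and $t$ on a grid of mesh $1/N$. On an event that depends only on the shocks and has probability at least $1-N^{-K}$, every stable network satisfies
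\[
\max_in_i^{\pm}\le Nx/4+N^\epsilon\bigl(N^{3/8}+N^{5/8}\sqrt x\bigr).
\]
Moreover,
\begin{align*}
N\{\Delta_{ij}(D)-\Delta_{ij}(\widetilde D)\}
&=\sum_{k\ne i,j}\{b(\xi_i;\xi_j,\xi_k)+\gamma D_{jk}\}(D_{ik}-\widetilde D_{ik})\\
&\quad+\sum_{k\ne i,j}\{b(\xi_j;\xi_i,\xi_k)+\gamma\widetilde D_{ik}\}(D_{jk}-\widetilde D_{jk}).
\end{align*}
The coefficients lie in an interval of length $\kappa$ containing zero. Each sum is therefore at most $\kappa\max_{i,\pm}n_i^\pm$ in absolute value. With \eqref{eq:approx},
\[
x\le\frac\kappa2x+CN^\epsilon\bigl(N^{-5/8}+N^{-3/8}\sqrt x\bigr).
\]
Since $\kappa<2$, it follows that $x=O_\prec(N^{-5/8})$ and $n_i^\pm=O_\prec(N^{3/8})$, for all stable networks at once. By \eqref{eq:response},
\[
S_i(f)=\widetilde S_i+O_\prec(N^{-1/8}),\qquad\widetilde S_i=N^{-1/2}f'(I-\Sigma_iJ_i)^{-1}\eta_i.
\]

Here $\widetilde S_i=O_\prec(1)$, which gives (b), and $E\widetilde S_i^2=N^{-1}f'\Omega_if$. Changing $\eta_{ij}$ changes $N^{-1}\sum_lc_l\widetilde S_l^2$ by at most $CN^{-3/2}(1+|\widetilde S_i|+|\widetilde S_j|)$. By the Efron--Stein inequality its variance is $O(1/N)$, which gives (c).

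For (a), $E\|\eta\|_{(4)}^4=O(N^3)$. The absolute row sums of $D-D^0$ are $O_\prec(\sqrt N)$, so $\|D-D^0\|_{(4)}\le N^{1/4}\|D-D^0\|_{\mathrm{op}}=O_\prec(N^{3/4})$.

\step{Step 4: The Gibbs distribution.}

Lemma~\ref{lem:gibbs} gives $\operatorname{Var}\Delta_r(D)=O(1/N)$ and $E\Delta_r(D)=\Delta_r(ED)+O(1/N)$. Thus $ED_r=\Lambda(\Delta_r(ED))+O(1/N)$. The array $(e_r)$ satisfies the same approximate equation, so contraction gives $EZ_r=O(1/N)$. Hence $E[Z_rZ_{r'}]=O(1/N)$ for $r\ne r'$.

If $|Eg|\le a$ and $\sum_r\max|\partial_rg|^2\le a^2$, then Lemma~\ref{lem:gibbs}(ii), applied to $g$ and $g^2$, gives $Eg^4\le Ca^4$. Therefore, in $L^4$ and for $i\ne j$,
\[
S_i(f)=O(1),\qquad(Z^2)_{ij}=O(\sqrt N),\qquad\Delta_{ij}(D)-\theta_{ij}=O(N^{-1/2}).
\]
The first two bounds imply (b) and (a).

Let $M_i(f)=N^{-1/2}\sum_{j\ne i}f_j(D_{ij}-p_{ij})$. By \eqref{eq:expand} and a Taylor expansion,
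\[
M_i(f)=S_i\bigl((I-J_i\Sigma_i)f\bigr)+N^{-3/2}\sum_{j,k}\bigl(a_{jk}Z_{jk}+a^*_{jk}Z_{ik}Z_{jk}\bigr)+O_{L^2}(N^{-1/2}),
\]
with bounded nonrandom coefficients and $i,j,k$ distinct. The middle term has mean $O(N^{-1/2})$. Its increments are $O(N^{-3/2})$ for dyads not containing $i$, and $O_{L^2}(1/N)$ for the others. By Lemma~\ref{lem:gibbs}(ii), it too is $O_{L^2}(N^{-1/2})$.

Since $D_{ij}-p_{ij}$ is orthogonal to every function of the other links,
\[
E[M_i(g)S_i(f)]=N^{-1}\sum_{j\ne i}g_jf_jE[p_{ij}(1-p_{ij})]=N^{-1}g'\Sigma_if+O(N^{-1/2}).
\]
Taking $g=(I-J_i\Sigma_i)^{-1}f$ gives $ES_i(f)^2=N^{-1}f'\Omega_if+O(N^{-1/2})$. The variance bound of Step~3, with Lemma~\ref{lem:gibbs}(ii) in place of Efron--Stein, completes (c).
\end{proof}

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:power}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold. Suppose that, for some $\xi_0\in\mathcal T$, either
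\begin{enumerate}[label=(\roman*)]
\item $J_{\xi_0}$ has at least two negative eigenvalues, or
\item $J_{\xi_0}$ has a negative eigenvalue and $A_i$ takes finitely many values.
\end{enumerate}
Then, for every $\alpha\in(0,1)$, the test \eqref{eq:test} rejects with probability tending to one, both under (S) with any selection rule and under (G).
\end{theorem}

\begin{proof}
Almost surely, the empirical distributions of types over $\mathcal I$ and over $\mathcal L$ converge weakly to $\nu$. Condition on such a sequence. By Lemma~\ref{lem:fixed} and the Arzel\`a--Ascoli theorem, $e_N\to e$ in $C^1$. Brackets denote the inner product of $L^2(\nu)$.

\step{Step 1: The proxies recover the types.}

Let $\bar d(\xi)=\int e(\xi,z)\,d\nu(z)$ and $t(x,a)=(x,\bar d(x,a))$. Differentiating \eqref{eq:row} gives $\partial_ae(\xi,\cdot)=\Sigma_\xi\{1+J_\xi\partial_ae(\xi,\cdot)\}$. Hence
\[
\partial_a\bar d(\xi)=\bigl\langle\Sigma_\xi^{1/2}1,(I-\widetilde J_\xi)^{-1}\Sigma_\xi^{1/2}1\bigr\rangle>0,
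\]
and $t$ is a diffeomorphism of $\mathcal K$ onto its image.

Define $t_N$ in the same way from $n^{-1}\sum_{k\in\mathcal I}e_N(\cdot,\xi_k)$. Then $t_N\to t$ in $C^1$. On a small closed cube $\mathcal B$ centered at $t(\xi_0)$, the inverse $t_N^{-1}$ exists for large $N$ and is bounded in $C^{2q}$.

Put $t_i=t_N(\xi_i)$. The vectors $\hat t_i$ and $t_i$ differ only in the last coordinate, by $\sqrt N S_i(\one_{\mathcal I})/n+O(1/N)$. Proposition~\ref{prop:fluct} gives
\begin{equation}\label{eq:proxy}
\max_i|\hat t_i-t_i|=o_p(1),\qquad\sum_i|\hat t_i-t_i|^2=O_p(1).
\end{equation}

\step{Step 2: Choice of the weight and the instrument.}

In case (i), $\Omega_{\xi_0}-\Sigma_{\xi_0}$ is negative definite on a two-dimensional space, which can be taken to consist of continuous functions. This space contains $f_0$ with $|f_0|\le1/2$ such that
\[
\langle f_0,\partial_ae(\xi_0,\cdot)\rangle=0,\qquad\langle f_0,(\Omega_{\xi_0}-\Sigma_{\xi_0})f_0\rangle=-2c_0<0.
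\]
The orthogonality makes the statistic insensitive to noise in the degree proxy.

Fix $\epsilon\in(0,1)$. Choose $f$ from the dictionary with $\tilde f=f\circ t$ uniformly close to $f_0$ on $\mathcal T$, and put $m(\xi)=\langle\tilde f,e(\xi,\cdot)\rangle$. After shrinking $\mathcal B$, we have on $t^{-1}(\mathcal B)$
\begin{equation}\label{eq:choice}
\langle\tilde f,(\Omega_\xi-\Sigma_\xi)\tilde f\rangle\le-c_0,\qquad|\partial_am(\xi)|\le\epsilon\,\partial_a\bar d(\xi).
\end{equation}
In case (ii), require only the first inequality. Shrink $\mathcal B$ until all types in $\mathcal T\cap t^{-1}(\mathcal B)$ have the same fixed effect $a_0$.

Choose $w$ from the dictionary, supported in the interior of $\mathcal B$, with $w(t(\xi_0))>0$. Define
\[
\bar w=\int w(t(\xi))^2\,d\nu(\xi)>0,\qquad
\rho=\frac14\int w(t(\xi))^2\langle\tilde f,\Sigma_\xi\tilde f\rangle\,d\nu(\xi)\le\bar w.
\]
By \eqref{eq:proxy}, with probability tending to one, $w(\hat t_i)>0$ implies that $t_i$ and $t(\xi_i)$ lie in $\mathcal B$.

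\step{Step 3: An upper bound for $\|\sum_jV_j\|$.}

Let $\hat{\mathbf f}$ and $\mathbf f$ have entries $f(\hat t_j)$ and $f(t_j)$ on $\mathcal L$, and zero elsewhere. For $i\in\mathcal I$,
\[
(D\hat{\mathbf f})_i=n\,m_N(\xi_i)+(Z\hat{\mathbf f})_i,\qquad m_N=\frac1n\sum_{j\in\mathcal L}f(\hat t_j)\,e_N(\cdot,\xi_j).
\]
The function $m_N$ is bounded in $C^{2q}$ and converges to $m$ in $C^1$, in probability.

Let $g_N=m_N\circ t_N^{-1}$ in case (i), and $g_N(x,\cdot)=m_N(x,a_0)$ in case (ii). In both cases, $m_N(\xi_i)=g_N(t_i)$ when $w(\hat t_i)>0$. The derivative of $g_N$ in its last coordinate is at most $\epsilon+o_p(1)$ in absolute value on $\mathcal B$.

By Jackson's theorem, a function bounded in $C^{2q}(\mathcal B)$ is uniformly within $O(K^{-2q})$ of a polynomial of degree $K$. So $g_N$ is within $O(N^{-2/3})$ of a polynomial used in the definition of $\Pi$. With sums over $i\in\mathcal I$, therefore,
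\[
\Bigl\|\sum_jV_j\Bigr\|\le\Bigl\{N\sum_iw(\hat t_i)^2S_i(\mathbf f)^2\Bigr\}^{1/2}+\|Z(\hat{\mathbf f}-\mathbf f)\|
+n\Bigl\{\sum_iw(\hat t_i)^2|g_N(t_i)-g_N(\hat t_i)|^2\Bigr\}^{1/2}+O(N^{5/6}).
\]
The second term is $o_p(N)$, by \eqref{eq:proxy} and Proposition~\ref{prop:fluct}(a). In the first and third terms, \eqref{eq:proxy} allows $w(\hat t_i)$ to be replaced by $w(t_i)$ at a cost of $o_p(N)$. Since $\Omega_i\preceq I$, Proposition~\ref{prop:fluct}(c) bounds the third term by $N\{\epsilon\sqrt{\bar w}+o_p(1)\}$.

For the first term, expand $\Omega_i-\Sigma_i$ in powers of $J_i\Sigma_i$. The series converges geometrically. Each term of $N^{-1}\mathbf f'(\Omega_i-\Sigma_i)\mathbf f$ is an empirical integral in which two indices are restricted to $\mathcal L$. Thus, uniformly in $i$,
\[
N^{-1}\mathbf f'\Omega_i\mathbf f=\tfrac12\langle\tilde f,\Sigma_{\xi_i}\tilde f\rangle+\tfrac14\langle\tilde f,(\Omega_{\xi_i}-\Sigma_{\xi_i})\tilde f\rangle+o(1).
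\]
Proposition~\ref{prop:fluct}(c) and \eqref{eq:choice} now give
\begin{equation}\label{eq:sum}
N^{-1}\Bigl\|\sum_jV_j\Bigr\|\le(\rho-c_0\bar w/8)^{1/2}+\epsilon\sqrt{\bar w}+o_p(1).
\end{equation}

\step{Step 4: The diagonal terms and the scale.}

Let $\mathbf e$ and $\mathbf Z$ be the $\mathcal I\times\mathcal L$ blocks of $(e_{ij})$ and $Z$, and let $\mathbf F=\operatorname{diag}(f(\hat t_j))_{j\in\mathcal L}$. The matrix with columns $V_j$ is $\mathbf V=(I-\Pi)\mathbf W(\mathbf e+\mathbf Z)\mathbf F$.

Apply the polynomial approximation of Step~3 to each function $e_N(t_N^{-1}(\cdot),\xi_j)$. With \eqref{eq:proxy}, this gives $\|(I-\Pi)\mathbf W\mathbf e\|_F=O_p(\sqrt N)$. Also,
\[
\|\Pi\mathbf W\mathbf Z\mathbf F\|_F\le(\operatorname{rank}\Pi)^{1/2}\|Z\|_{\mathrm{op}}=O_p(N^{1/6+4/5})=o_p(N).
\]
Hence $\|\mathbf V\|_F=\|\mathbf W\mathbf Z\mathbf F\|_F+o_p(N)$.

Now $Z_{ij}^2=\sigma_{ij}^2+(1-2e_{ij})Z_{ij}$. The second part contributes $o_p(N^2)$ to $\|\mathbf W\mathbf Z\mathbf F\|_F^2$, because $e$ is a uniform limit of finite sums of products and $\|Z\|_{\mathrm{op}}=o_p(N)$. It follows that
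\[
N^{-2}\sum_j\|V_j\|^2=\rho+o_p(1),\qquad\Gamma_N\le\|\mathbf V\|_{(4)}^4=O_p(N^{16/5}).
\]

\step{Step 5: Conclusion.}

Since $T_N=\|\sum_jV_j\|^2-\sum_j\|V_j\|^2$, Step~4 and \eqref{eq:sum} give
\[
T_N/N^2\le(-c_0/8+3\epsilon)\,\bar w+o_p(1).
\]
Take $\epsilon<c_0/24$. The pair $(w,f)$ has a fixed index in the dictionary, so its threshold in \eqref{eq:test} is $O_p(N^{8/5})=o_p(N^2)$. The test rejects with conditional probability tending to one, and dominated convergence removes the conditioning.
\end{proof}

Combining Proposition~\ref{prop:spectrum} with Theorems~\ref{thm:size} and~\ref{thm:power} gives the result announced for model \eqref{eq:lead}.

\begin{corollary}[Transitivity of either sign is detectable]\label{cor:main}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold, $\gamma\ne0$, and condition (i) or (ii) of Proposition~\ref{prop:spectrum} holds. Under (S) with any selection rule, and under (G), the test \eqref{eq:test} is consistent. In particular, the total variation distance between the law of $(X,D)$ and the set of all CID laws tends to one.
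\end{corollary}

\section{Alternatives that no test detects consistently}\label{sec:converse}

The test uses only two-stars. This section shows that, under (G), nothing else in the network can substitute for them.

\begin{theorem}[Converse]\label{thm:converse}
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold and $J_\xi$ is positive semidefinite for every $\xi\in\mathcal T$. For each $\alpha\in(0,1)$, there are $M,c_*>0$ with the following property for all large $N$. For every level-$\alpha$ test of $H_0$, there is a symmetric $v_N$ with $\|v_N\|_{C^{2q}}\le M/\sqrt N$ such that the power under (G) is at most $1-c_*$.
\end{theorem}

The perturbation has a specific role. Link probabilities in the game move by order $N^{-1/2}$ with the sample composition of types. The perturbation prevents a test from exploiting this through exact knowledge of the direct utility.

\begin{proof}
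Let $G_N=\sqrt N(\Psi_{\nu_N}e-\Psi_\nu e)$. In Steps 1--5, fix a symmetric $v^*$ with $\|v^*\|_{C^{2q}}\le M^*$, and let $P$ be the Gibbs distribution with the type-dependent perturbation $v_N=(v^*-G_N)/\sqrt N$. This perturbation is uniformly bounded, so Lemma~\ref{lem:gibbs} applies. I construct a CID model whose conditional law $Q$ given the types satisfies
\begin{equation}\label{eq:KL}
E\,\mathrm{KL}(Q\|P)\le C,
\end{equation}
where the expectation is over the types and $C$ depends on $v^*$ only through $M^*$.

All moments in these steps are under the CID model, with random types. Write $B=\cO(a_N)$ if $\|B\|_{L^p}\le C_pa_N$ for every finite $p$, uniformly in the indices.

\step{Step 1: The CID model.}

Let $\bar e=e_{\nu,v^*/\sqrt N}$, so that $\|\bar e-e\|_\infty=O(N^{-1/2})$. In this proof, $Z_{ij}=D_{ij}-\bar e_{ij}$ and $\bar\sigma_{ij}^2=\bar e_{ij}(1-\bar e_{ij})$, where $\bar e_{ij}=\bar e(\xi_i,\xi_j)$.

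The operator
\[
K_\xi=(I-J_\xi\Sigma_\xi)^{-1}J_\xi=\Sigma_\xi^{-1/2}\widetilde J_\xi(I-\widetilde J_\xi)^{-1}\Sigma_\xi^{-1/2}
\]
is positive semidefinite. This is the only use of the hypothesis on $J_\xi$. Its kernel is bounded and continuous, so it is a covariance function on $\mathcal T$. Give agent $i$ a centered Gaussian process $\zeta_i$ with covariance $K_{\xi_i}$, and write $\zeta_{ij}=\zeta_i(\xi_j)$. Cholesky factorization along a countable dense subset of $\mathcal T$ realizes $\zeta_{ij}$ as a measurable function of $\xi_i$, $\xi_j$, and a sequence of independent normals attached to $i$.

Also give agent $i$ an independent uniform unit vector $\omega_i\in\mathbb R^m$, with $m=\lceil\epsilon_0N^2\rceil$. Let $\Phi$ be the standard normal distribution function, and define
\[
Y_{ij}=\sqrt m\,\omega_i'\omega_j,\quad a_{ij}=\frac{\zeta_{ij}+\zeta_{ji}}{\sqrt N},\quad
c=\Bigl(\frac{\gamma\sqrt m}{N}\Bigr)^{1/3},\quad\lambda_{ij}=\frac{\bar\sigma_{ij}^2}{\Phi'(\Phi^{-1}(\bar e_{ij}))},
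\]
using the real cube root. Fix $\epsilon_0>0$ so small that $c^2\lambda_{ij}^2\le1/2$ for large $N$. With i.i.d.\ standard normal shocks $\varepsilon_r$, let
\[
D_r=\one\bigl\{(1-c^2\lambda_r^2)^{1/2}\varepsilon_r\le\Phi^{-1}(\bar e_r)+\lambda_r(a_r+cY_r)\bigr\}.
\]
This is a CID model. The latent variable of agent $i$ consists of $A_i$, the normal sequence, and $\omega_i$.

Let $\pi^0_r(d\mid y)$ be the probability that $D_r=d$ when $a_r+cY_r=y$. For a standard normal $\chi$, put $\pi_r(d\mid y)=E_\chi\pi_r^0(d\mid y+c\chi)$. Then $\pi_r(1\mid y)=\Phi(\Phi^{-1}(\bar e_r)+\lambda_ry)$. By the choice of $\lambda_r$ and the information identity,
\[
\partial_y\log\pi_r(D_r\mid0)=Z_r,\qquad\ell_r:=\partial_y^2\log\pi_r(D_r\mid0)=-\bar\sigma_r^2+\beta_rZ_r,
\]
where $\beta_r$ is a bounded function of the types. Finally, let $\psi_r=\partial_y\log\pi^0_r(D_r\mid a_r+cY_r)$. It is $\cO(1)$, because a probit score grows at most linearly.

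\step{Step 2: One dyad given the others.}

For $r=ij$, let $\mathcal G_r$ be generated by the types, the Gaussian processes, and $(Y_{r'},D_{r'})_{r'\ne r}$. Put
\[
\mu_{ij}=m^{-1/2}\sum_{k\ne i,j}Y_{ik}Y_{jk},\qquad y_r=a_r+c\mu_r.
\]
Let $R=\sum_{k\ne i,j}\omega_k\omega_k'$, and let $\Pi_0$ be the projection onto its range. Then $\mu_{ij}=\sqrt m\,\omega_i'R\omega_j$. Also $\|R-\Pi_0\|_F^2=\sum_{k\ne l}(\omega_k'\omega_l)^2=\cO(1)$, with the sum over $k,l\notin\{i,j\}$. For a fixed matrix $B$, $\omega_i'B\omega_j=\cO(\|B\|_F/m)$. Therefore
\[
\mu_r=\cO(N^{-1/2}),\qquad y_r=\cO(N^{-1/2}),\qquad\sqrt m\,\omega_i'\Pi_0\omega_j=\mu_r+\cO(1/N).
\]

The components of $\omega_i$ and $\omega_j$ orthogonal to the range of $R$ have lengths $1+\cO(N/m)$. The cosine $\Theta$ of the angle between them is distributed as a coordinate of a uniform unit vector in $\mathbb R^{m-N+2}$, independently of $\mathcal G_r$. Multiplying $\Theta$ by the length of an independent standard normal vector of that dimension gives a standard normal $\chi=\sqrt m\,\Theta+\cO(1/N)$. Hence $Y_r=\mu_r+\chi+\cO(1/N)$, with $\chi$ independent of $\mathcal G_r$.

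The function $\pi_r^0$ has bounded derivatives. Up to errors $\cO(1/N)$, and with primes for derivatives in $y$, it follows that
\begin{equation}\label{eq:three}
\begin{gathered}
\Pr(D_r=d\mid\mathcal G_r)=\pi_r(d\mid y_r),\qquad E[\psi_r\one\{D_r=d\}\mid\mathcal G_r]=\pi_r'(d\mid y_r),\\
E[Y_r\one\{D_r=d\}\mid\mathcal G_r]=\mu_r\pi_r(d\mid y_r)+c\,\pi_r'(d\mid y_r).
\end{gathered}
\end{equation}
The first quantity is bounded away from zero outside an event whose probability is smaller than any power of $N$. By H\"older's inequality that event can be ignored. Divide by the first quantity and expand in $y_r$. Writing $\widehat E$ for expectation given the types and $D$, we get, for any $\mathcal G_r$-measurable $B=\cO(1)$,
\begin{align}
\widehat E[B\psi_r]&=\widehat E[B(Z_r+\ell_ry_r)]+\cO(1/N),\label{eq:rep1}\\
\widehat E[BY_r]&=\widehat E[B(cZ_r+\mu_r+c\ell_ry_r)]+\cO(1/N).\label{eq:rep2}
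\end{align}

\step{Step 3: Two cancellation bounds.}

Fix $i\ne j$. Let $\mathcal F_0$ be generated by the types, the Gaussian processes, $\omega_i$, and $\omega_j$. Let $x_k$ be one of $Z_{ik}$, $Z_{jk}$, $Y_{jk}$, $Z_{ik}Z_{jk}$, or $Z_{ik}Y_{jk}$. For $\mathcal F_0$-measurable $B_k=\cO(1)$,
\begin{equation}\label{eq:can1}
\sum_{k\ne i,j}B_kx_k=\cO(\sqrt N).
\end{equation}
Indeed, given $\mathcal F_0$, the $x_k$ are independent. Since $\omega_i'\omega_j=\cO(1/N)$, the pair $(Y_{ik},Y_{jk})$ is within $\cO(1/N)$ of two independent standard normals that are independent of $\mathcal F_0$. Together with $a_r=\cO(N^{-1/2})$, this gives $E[x_k\mid\mathcal F_0]=\cO(N^{-1/2})$. The Marcinkiewicz--Zygmund inequality bounds the centered sum.

Let $\mathcal F_1$ add to $\mathcal F_0$ the shocks and the projections of all $\omega_k$ onto the span of $\omega_i$ and $\omega_j$. Rows $i$ and $j$ of both $Y$ and $D$ are $\mathcal F_1$-measurable. For $\mathcal F_1$-measurable $B_k=\cO(1)$,
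\begin{equation}\label{eq:can2}
\sum_{k\ne i}B_k\mu_{ik}=m^{-1/2}\sum_{k\ne i}\sum_{l\ne i,k}B_kY_{il}Y_{kl}=O_{L^2}(1).
\end{equation}
The terms with $k=j$ or $l=j$ contribute $\cO(1)$. In the others, write $Y_{kl}=Y_{kl}^\perp+\cO(1/N)$, where $Y^\perp_{kl}$ uses the components of $\omega_k$ and $\omega_l$ orthogonal to that span. The errors contribute $\cO(1)$. Given $\mathcal F_1$, the orthogonal components are independent and symmetric about zero. So the $Y^\perp_{kl}$ are conditionally centered and uncorrelated across unordered pairs. The remaining double sum thus has second moment $O(N^2)$, which proves \eqref{eq:can2}. The same bound holds with $i$ and $j$ exchanged.

\step{Step 4: The posterior mean of the latent index.}

Put $\varrho_r=\mu_r+c\ell_ry_r=(1+c^2\ell_r)\mu_r+c\ell_ra_r$. Apply \eqref{eq:rep2} first to $Y_{ik}$ and then to $Y_{jk}$. With sums over $k\ne i,j$,
\[
\widehat E\sum_kY_{ik}Y_{jk}=c^2\sum_kZ_{ik}Z_{jk}+\widehat E\sum_k(\varrho_{ik}Y_{jk}+cZ_{ik}\varrho_{jk})+\cO(1).
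\]
The last sum is $O_{L^2}(1)$. For its terms in $\mu$ this is \eqref{eq:can2}, and for its terms in $a$ it is \eqref{eq:can1}, because $\sqrt Na_r$ is $\mathcal F_0$-measurable and $\cO(1)$. Since $c^3/\sqrt m=\gamma/N$,
\begin{equation}\label{eq:tri}
\widehat E[c\mu_{ij}]=\frac\gamma N\sum_{k\ne i,j}Z_{ik}Z_{jk}+O_{L^2}(1/N).
\end{equation}

Next, Gaussian integration by parts and \eqref{eq:rep1} give
\[
\widehat E\zeta_{ij}=\frac1{\sqrt N}\sum_{k\ne i}K_{\xi_i}(\xi_j,\xi_k)\widehat E\psi_{ik}
=\frac1{\sqrt N}\sum_{k\ne i}K_{\xi_i}(\xi_j,\xi_k)\widehat E[Z_{ik}+\ell_{ik}y_{ik}]+\cO(N^{-1/2}).
\]
Decompose
\[
\ell_{ik}y_{ik}=-\bar\sigma_{ik}^2\zeta_{ik}/\sqrt N-\bar\sigma_{ik}^2\zeta_{ki}/\sqrt N+\beta_{ik}Z_{ik}a_{ik}+c\ell_{ik}\mu_{ik}.
\]
The weighted sums of the last three terms over $k$ are $O_{L^2}(1)$. This follows, in turn, from independence of the $\zeta_{ki}$ given the types, from \eqref{eq:can1}, and from \eqref{eq:can2}.

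Let $\mathbf K_i$ and $\mathbf J_i$ have entries $K_{\xi_i}(\xi_j,\xi_k)/N$ and $J_{\xi_i}(\xi_j,\xi_k)/N$ for $j,k\ne i$. Let $\boldsymbol\Sigma_i$ be diagonal with entries $e(\xi_i,\xi_k)\{1-e(\xi_i,\xi_k)\}=\bar\sigma_{ik}^2+O(N^{-1/2})$. The vector $\hat\zeta=(\widehat E\zeta_{ij})_{j\ne i}$ then satisfies, entry by entry,
\[
(I+\mathbf K_i\boldsymbol\Sigma_i)\hat\zeta=\sqrt N\,\mathbf K_iZ_i+O_{L^2}(N^{-1/2}).
\]
Since $K_\xi=J_\xi+J_\xi\Sigma_\xi K_\xi$ and the types are i.i.d., we have $(I-\mathbf J_i\boldsymbol\Sigma_i)\mathbf K_i=\mathbf J_i+\mathbf R_i$. Here $\mathbf R_i$ depends only on the types and has entries $\cO(N^{-3/2})$. Multiplying the display by $I-\mathbf J_i\boldsymbol\Sigma_i$ gives
\[
(I+\mathbf R_i\boldsymbol\Sigma_i)\hat\zeta=\sqrt N(\mathbf J_i+\mathbf R_i)Z_i+O_{L^2}(N^{-1/2}).
\]
Both terms in $\mathbf R_i$ are $\cO(N^{-1/2})$, the one on the right by \eqref{eq:can1}. Combining this with \eqref{eq:tri},
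\begin{equation}\label{eq:post}
\widehat Ey_{ij}=L_{ij}+O_{L^2}(1/N),
\end{equation}
where
\[
L_{ij}=\frac1N\sum_{k\ne i,j}\bigl\{J_{\xi_i}(\xi_j,\xi_k)Z_{ik}+J_{\xi_j}(\xi_i,\xi_k)Z_{jk}+\gamma Z_{ik}Z_{jk}\bigr\}.
\]
In words, what an observer learns about the latent variables from the other links imitates the externality.

\step{Step 5: The entropy bound.}

The variable $L_r$ does not involve $D_r$. Condition \eqref{eq:post} and the first formula in \eqref{eq:three} on the types and the links other than $r$. This gives
\[
p^Q_r=\bar e_r+\bar\sigma_r^2L_r+O_{L^2}(1/N).
\]
On the other hand, by the definitions of $v_N$ and $\bar e$,
\[
\Delta_{ij}(\bar e)-\Lambda^{-1}(\bar e_{ij})=\bigl\{(\Psi_{\nu_N}\bar e-\Psi_\nu\bar e)-(\Psi_{\nu_N}e-\Psi_\nu e)\bigr\}(\xi_i,\xi_j)+O(1/N).
\]
Given $\xi_i$ and $\xi_j$, and apart from two summands, the term in braces is an average of independent centered variables of size $O(N^{-1/2})$. It is therefore $\cO(1/N)$.

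By \eqref{eq:can1} and $\|\bar e-e\|_\infty=O(N^{-1/2})$, we have $\Delta_r(D)-\Delta_r(\bar e)=L_r+\cO(1/N)$ and $L_r=\cO(N^{-1/2})$. Hence $p_r=\bar e_r+\bar\sigma^2_rL_r+\cO(1/N)$. Thus $E(p^Q_r-p_r)^2=O(N^{-2})$, and Lemma~\ref{lem:gibbs}(i) proves \eqref{eq:KL}.

\step{Step 6: A perturbation that does not depend on the types.}

Let $\mathcal H$ be the space of symmetric functions in the Sobolev space $H^{4q+2}(\mathcal K^2)$. Its embedding in $H^{3q+1}(\mathcal K^2)$ is Hilbert--Schmidt, and the latter space embeds in $C^{2q}$. So $\mathcal H$ is the Cameron--Martin space of a centered Gaussian measure $\varpi$ on the symmetric functions in $C^{2q}$. Shifting $\varpi$ by $g\in\mathcal H$ costs relative entropy $\|g\|_{\mathcal H}^2/2$ (Bogachev, 1998, Chapter~2). Since $e$ and $b$ are smooth, $G_N$ is a normalized sum of bounded, centered, i.i.d.\ elements of $\mathcal H$. Thus $E\|G_N\|^2_{\mathcal H}\le C$.

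Define two joint laws of the types, a function $v$, and $D$.
\begin{itemize}
\item Under $\mathbb P$, draw $v\sim\varpi$ independently of the types, and draw $D$ from (G) with $v_N=v/\sqrt N$.
\item Under $\mathbb Q$, draw $v^*\sim\varpi$ independently of the types, and set $v=v^*-G_N$. If $\|v^*\|_{C^{2q}}\le M^*$, draw $D$ from the CID model of Step~1. Otherwise draw it from (G) with $v_N=v/\sqrt N$.
\end{itemize}
The chain rule and \eqref{eq:KL} give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac12E\|G_N\|_{\mathcal H}^2+C\le C_1$.

Let $\mathcal E$ be the event that the test accepts and $\|v\|_{C^{2q}}\le M$. Given any $v^*$ with $\|v^*\|_{C^{2q}}\le M^*$, the null holds under $\mathbb Q$. Taking $M^*$ and then $M$ large therefore ensures $\mathbb Q(\mathcal E)\ge(1-\alpha)/2$. The inequality $\mathbb Q(\mathcal E)\log\{1/\mathbb P(\mathcal E)\}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ now yields
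\[
\mathbb P(\mathcal E)\ge c_*:=\exp\{-2(C_1+\log2)/(1-\alpha)\}.
\]
Under $\mathbb P$, $v$ is independent of the types. Hence some fixed $v$ with $\|v\|_{C^{2q}}\le M$ has acceptance probability at least $c_*$.
\end{proof}

Call a sequence of tests \emph{locally uniformly consistent} if its power tends to one along every sequence $v_N$ allowed by Assumption~\ref{ass:types}. Theorems~\ref{thm:size}, \ref{thm:power}, and~\ref{thm:converse} give the following.

\begin{corollary}[Exact condition for testability]
Suppose Assumptions~\ref{ass:types} and~\ref{ass:contraction} hold, $A_i$ takes finitely many values, and $\alpha\in(0,1)$. A level-$\alpha$ test of $H_0$ that is locally uniformly consistent against (G) exists if and only if $J_\xi$ has a negative eigenvalue for some $\xi\in\mathcal T$. In that case, \eqref{eq:test} is such a test.
\end{corollary}

For example, take $b=0$, $0<\gamma<2$, and no fixed effects. Then transitivity is detectable in this sense exactly when the link probability $e$ is not a positive semidefinite kernel. With two observed groups, the condition is $e_{11}e_{22}<e_{12}^2$.

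\section{Conclusion}\label{sec:conclusion}

Conditional independence of links restricts the distribution of a single dense network, even when the unobserved heterogeneity is left entirely free. In logit games with moderate externalities and continuous degree heterogeneity, any nonzero taste for transitivity violates the restriction, and residual two-star counts detect the violation under every equilibrium selection rule. For the Gibbs distribution with finitely many values of the fixed effect, they detect every alternative in the class that any test can detect locally uniformly.

The results have limits. The power analysis assumes dense networks, logistic shocks, and the contraction condition. The converse is proved for the Gibbs distribution and not for pairwise stability. When the fixed effects have infinite support, I leave open the case in which the largest number of negative eigenvalues of any $J_\xi$ is exactly one; Proposition~\ref{prop:spectrum} excludes it if $\gamma\ne0$ and the fixed effects are continuous given the covariates. Finally, the critical values in \eqref{eq:test} are very conservative. They settle what can be tested, but networks of ordinary size would need a sharper calibration.

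\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Bhamidi, S., G. Bresler, and A. Sly (2011). Mixing time of exponential random graphs. \emph{Annals of Applied Probability} 21.
\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Bresler, G., and D. Nagaraj (2018). Optimal single sample tests for structured versus unstructured network data. arXiv:1802.06186.
\item Bubeck, S., J. Ding, R. Eldan, and M. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms} 49.
\item Chatterjee, S., and P. Diaconis (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics} 41.
\item Chen, S. X., and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38.
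\item Diaconis, P., and D. Freedman (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8.
\item Ding, O. (2026). Testing conditional moment restrictions in networks. arXiv:2611.11183.
\item Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \emph{Theory of Probability and Its Applications} 15.
\item Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. \emph{Review of Economics and Statistics} 101.
\item Eldan, R., and R. Gross (2018). Exponential random graphs behave like mixtures of stochastic block models. \emph{Annals of Applied Probability} 28.
\item Gao, W. Y., and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.
\item Gao, W. Y., M. Li, and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.
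\item Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. \emph{Econometrica} 76.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.
\item Hounyo, U., J. Lin, and X. Song (2026). Specification testing for dyadic regression models. arXiv:2607.26366.
\item Lov\'asz, L., and B. Szegedy (2006). Limits of dense graph sequences. \emph{Journal of Combinatorial Theory, Series B} 96.
\item Marton, K. (2019). Logarithmic Sobolev inequalities in discrete product spaces. \emph{Combinatorics, Probability and Computing} 28.
\item Mele, A. (2017). A structural model of dense network formation. \emph{Econometrica} 85.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Park, J., and M. E. J. Newman (2004). Solution of the two-star model of a network. \emph{Physical Review E} 70.
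\item Pelican, A., and B. S. Graham (2022). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.
\item Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. \emph{Econometrica} 88.
\item Winstein, V. (2026). Wasserstein distances between ERGMs and Erd\H os--R\'enyi models. arXiv:2601.14170.
\end{list}

\end{document}
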